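\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\nr}{\mathrm{nr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\RMSNorm}{\mathrm{RMSNorm}}

\begin{document}

\title{Why do random post-activations have low stable rank?\\ A proof with one scalar sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy proved that a non-centered activation applied to a Gaussian linear layer produces a matrix whose stable rank is essentially bounded by a one-dimensional moment ratio. Their argument concentrates a numerator and a denominator separately, using two Orlicz-norm computations and a sub-Weibull Bernstein inequality. We give a short, self-contained proof under the same hypotheses, with the same tail rates and an explicit constant. The conclusion holds as soon as one sum of iid scalars is negative, and Jensen's inequality together with a truncated Chernoff bound shows that this is likely. We also give short proofs of the two companion results of that work. For transformers at initialization, following a few vectors along the residual stream replaces the propagation calculus and improves the quadratic and exponential dependence on depth to linear. For the nuclear rank of gradients in spiked random feature models, a factorization replaces all eigenvector perturbation theory.
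\end{abstract}

\section{Introduction}

Spectral optimizers such as \texttt{Muon}~\cite{muon} move a weight matrix along the polar factor of its gradient. Davis and Drusvyatskiy~\cite{DD} gave a criterion for when this pays off. If a weight matrix has gradient $G$ and acts on activations $A$, then the descent guarantee of the spectral step is at least that of the Euclidean step when
\begin{equation}\label{eq:criterion}
\nr(G):=\frac{\|G\|_*^2}{\|G\|_F^2}\;\ge\;\frac{\|A\|_F^2}{\|A\|_{\op}^2}=:\st(A).
\end{equation}
For least squares, this comparison of the \emph{nuclear rank} with the \emph{stable rank} takes a few lines to derive. The work lies in showing that it is satisfied. The result singled out as a main theorem in~\cite{DD}, Theorem~2.6 there, bounds the right side of~\eqref{eq:criterion} independently of all dimensions when $A=\sigma(WX)$, the weights $W$ are Gaussian, and $\sigma$ has a nonzero Gaussian mean. This note addresses the following question.
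\begin{quote}
\begin{center}
How much probability is needed to prove that post-activations have low stable rank?
\end{center}
\end{quote}
We show that the inequalities of Jensen and Markov suffice. The complete proof is Section~\ref{sec:main}, and it cites no concentration result. The remaining sections are independent of it and simplify the other two rank estimates announced in the abstract of~\cite{DD}.

\subsection{One sum instead of a ratio}

Let $z_1,\dots,z_m$ be the rows of $A$. They are iid, and we normalize their mean $\mu$ to have unit length. The proof in~\cite{DD} bounds $\st(A)$ by the empirical second moment divided by the squared norm of the empirical mean. It then estimates a $\psi_{1/p}$ norm for the numerator and a $\psi_{2/p}$ norm for the denominator, each through moments of all orders. Finally, it applies the Bernstein inequality of~\cite{KC} twice.

We observe instead that $\st(A)<K$ whenever
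\[
\frac1K\|A\|_F^2-\|A\mu\|_2^2\;=\;\sum_{i=1}^m\Big(\frac1K\|z_i\|_2^2-\langle z_i,\mu\rangle^2\Big)\;<\;0.
\]
The summands have negative mean once $K$ exceeds the moment ratio of $\sigma$. Moreover, both terms in a summand lie in $[0,\|z_i\|_2^2]$, so the denominator needs no tail estimate of its own. Up to scaling, $\|z_i\|_2^2$ is dominated by a convex combination of powers of standard Gaussians, with weights $\mu_t^2$. Jensen's inequality therefore reduces the whole problem to one Gaussian integral.

\subsection{Transformers and gradients}

The transformer bounds in~\cite[Theorems~5.2 and~5.3]{DD} pass the stable rank through each sublayer and lose a factor every time. We avoid these losses by bounding the column norms from above and the operator norm from below along the residual stream, and dividing only at the end. One argument then covers both activation regimes and gives bounds that are linear in the depth.

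The teacher--student bound on the nuclear rank~\cite[Theorem~6.11]{DD} aligns the singular vectors of a Gram matrix and a cross-Gram matrix through the theorems of Davis--Kahan and Wedin and an analysis of principal angles. We use only that the spike of the second matrix is a left multiple of the spike of the first. The realizable model~\cite[Theorem~6.6]{DD} becomes a special case. We do not revisit the other results of~\cite{DD}, such as the layerwise Hessian bound or the verification of the spiked model for ReLU features.

\subsection{Related literature}

\paragraph{Mean spikes.}
The models studied here, and the insight that the mean of the rows supplies a large singular value, come from~\cite{DD}. Their Theorem~2.6 is used in~\cite{naganuma}, and mean-induced spikes also appear in~\cite{everett,holtzman}. We know of no proof of the theorem other than the original one. Converting a statement about a ratio into one about the sign of a difference is an old device in statistics, associated with Fieller~\cite{fieller}.

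\paragraph{Heavy-tailed sums.}
Truncating before applying Chernoff's method is classical; see Nagaev~\cite{nagaev}. Lemma~\ref{lem:tail} is a variant of the argument of Bakhshizadeh, Maleki, and de la Pe\~na~\cite{BMP}, and we claim no novelty for it. We state its hypothesis through a convex function so that it can be checked one coordinate at a time.

\paragraph{Residual streams.}
The linear growth of squared hidden-state norms in pre-normalized transformers is well known~\cite{xiong,panigrahi}. For a single residual step, the Gaussian estimate that we iterate and the use of top singular vectors as test vectors both occur in~\cite[Theorem~3.5 and Lemma~3.6]{DD}. Our change is to retain the test vectors through the whole network.

\paragraph{Organization.}
Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:transformers} treats transformers, and Section~\ref{sec:nuclear} treats the nuclear rank along gradient descent.

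\section{Low-stable-rank activations: a single scalar sum}\label{sec:main}

Throughout this section, $p\ge1$ is fixed and $\gamma\sim\cN(0,1)$. Define
\[
\Psi(y):=y^2\exp\big(y^{1/p}/4\big)\quad(y\ge0)
\qquad\text{and}\qquad
M_p:=\EE\,\Psi\big(|\gamma|^{2p}\big)=\EE\big[|\gamma|^{4p}e^{\gamma^2/4}\big]\in[3,\infty).
\]
The function $\Psi$ is increasing and convex, being a series in the powers $y^{2+j/p}$, $j\geq 0$, with positive coefficients.

\subsection{Sums with a negative drift}

We begin with the only tail bound that the proof requires.

\begin{lem}[Truncated Chernoff bound]\label{lem:tail}
Let $Y_1,\dots,Y_m$ be iid copies of a random variable $Y$ with $\EE Y\le-\delta<0$ and $\EE\Psi(|Y|)\le M$. Then
\[
\PP\Big(\sum_{i=1}^mY_i\ge0\Big)\;\le\;2\exp\Big(-\min\Big\{\frac{m\delta^2}{2M},\ \frac{(m\delta)^{1/p}}{8}\Big\}\Big).
\]
\end{lem}

\begin{proof}
Set $T:=m\delta$ and $\lambda:=\min\{\delta/M,\ T^{1/p-1}/4\}$. The claimed bound equals $2e^{-\lambda T/2}$, so we may assume $\lambda T\ge1$, and hence $T^2\ge mM$. Markov's inequality then gives
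\[
\PP\big(\max_iY_i>T\big)\le\frac{mM}{\Psi(T)}\le e^{-T^{1/p}/4}\le e^{-\lambda T}.
\]
For $0\le y\le T$ we have $\lambda y\le y^{1/p}/4$. Taylor's bound $e^x\le1+x+\frac12x^2e^{\max\{x,0\}}$ therefore yields
\[
\EE\big[e^{\lambda Y}\mathbf 1_{\{Y\le T\}}\big]
\le\EE\Big[1+\lambda Y+\frac{\lambda^2}{2}\Psi(|Y|)\Big]
\le1-\lambda\delta+\frac{\lambda^2M}{2}\le e^{-\lambda\delta/2}.
\]
By independence, $\PP\big(\sum_iY_i\ge0,\ \max_iY_i\le T\big)\le e^{-\lambda T/2}$. Add the two probabilities.
\end{proof}

\subsection{Random weights and polynomial-growth activations}

Let $X\in\R^{d\times n}$ be a fixed matrix with nonzero columns $x_t$. Put $\tau_t:=\|x_t\|_2/\sqrt d$, and let $a$ and $b$ be the smallest and largest of these numbers. Let $\sigma\colon\R\to\R$ be measurable with $|\sigma(x)|\le L_\sigma|x|^p$ for all $x$. For $q>0$, the three parameters of~\cite{DD} are
\[
s:=\sup_{\tau\in[a,b]}\frac{\EE[\sigma(\tau\gamma)^2]}{(\EE[\sigma(\tau\gamma)])^2},
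\qquad
\kappa:=\inf_{\tau\in[a,b]}\frac{|\EE[\sigma(\tau\gamma)]|}{\tau^q},
\qquad
r:=\frac{L_\sigma}{\kappa}\sup_{\tau\in[a,b]}\tau^{p-q}.
\]
They are denoted there by $s_\sigma(a,b)$, $\kappa_{\sigma,q}(a,b)$, and $r_{p,q}$. When $\kappa>0$, we have $1\le s<\infty$.

\begin{thm}[Low stable rank under Gaussian weights]\label{thm:main}
Suppose $\kappa>0$. Let $W\in\R^{m\times d}$ have iid $\cN(0,1/d)$ entries, and set $A:=\sigma(WX)$. For every $\varepsilon\in(0,1]$, we have $A\ne0$ and
\[
\st(A)\le(1+\varepsilon)\,s
\]
with probability at least
\begin{equation}\label{eq:prob}
1-2\exp\Big(-\frac1{8M_p}\min\Big\{\frac{m\varepsilon^2}{r^4},\ \Big(\frac{m\varepsilon}{r^2}\Big)^{1/p}\Big\}\Big).
\end{equation}
\end{thm}

\begin{proof}
The rows of $A$ are iid copies of a vector $z$ with entries $z(t)=\sigma(\tau_t\gamma_t)$, where the $\gamma_t$ are possibly correlated standard Gaussians. The mean $\mu:=\EE z$ is nonzero because $\kappa>0$. Multiplying $\sigma$ and $L_\sigma$ by a positive constant changes none of $\st(A)$, $s$, $r$, so we may assume $\|\mu\|_2=1$. The definitions of $s$, $r$, and $\kappa$ give
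\begin{equation}\label{eq:coordinates}
\EE[z(t)^2]\le s\mu_t^2
\qquad\text{and}\qquad
|z(t)|\le L_\sigma\tau_t^p|\gamma_t|^p\le r\kappa\tau_t^q|\gamma_t|^p\le r|\mu_t|\,|\gamma_t|^p.
\end{equation}
Set $K:=(1+\varepsilon)s\ge1$ and
\[
Y:=\frac1{r^2}\Big(\frac{\|z\|_2^2}{K}-\langle z,\mu\rangle^2\Big).
\]
Since $\EE\|z\|_2^2\le s$ and $\EE[\langle z,\mu\rangle^2]\ge\langle\EE z,\mu\rangle^2=1$, we have
\[
\EE Y\le\frac1{r^2}\Big(\frac1{1+\varepsilon}-1\Big)\le-\frac{\varepsilon}{2r^2}.
\]
Both $\|z\|_2^2/K$ and $\langle z,\mu\rangle^2$ lie in $[0,\|z\|_2^2]$. Hence $|Y|\le\|z\|_2^2/r^2\le\sum_t\mu_t^2|\gamma_t|^{2p}$ by~\eqref{eq:coordinates}. The weights $\mu_t^2$ sum to one, so Jensen's inequality gives
\[
\EE\Psi(|Y|)\le\sum_t\mu_t^2\,\EE\Psi\big(|\gamma_t|^{2p}\big)=M_p.
\]
Let $Y_i$ be the copy of $Y$ formed from the $i$th row of $A$, and apply Lemma~\ref{lem:tail} with $\delta=\varepsilon/(2r^2)$ and $M=M_p$. As $2^{1/p}\le M_p$, we obtain $\sum_iY_i<0$ with probability at least~\eqref{eq:prob}. On this event,
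\[
\|A\|_F^2<K\|A\mu\|_2^2\le K\|A\|_{\op}^2.\qedhere
\]
\end{proof}

\paragraph{Recovering the original statement.}
Theorem~2.6 of~\cite{DD} has the same hypotheses. It asserts that, for some $c=c(p)>0$ and all $0<\varepsilon_1\le1$ and $0<\varepsilon_2<1$, the bound $\st(A)\le\frac{1+\varepsilon_1}{(1-\varepsilon_2)^2}\,s$ fails with probability at most
\[
2\exp\Big(-c\min\big\{m\varepsilon_2^2r^{-2},\ m^{1\wedge\frac2p}\varepsilon_2^{2/p}r^{-2/p}\big\}\Big)
+2\exp\Big(-c\min\big\{m\varepsilon_1^2r^{-4},\ m^{\frac1p}\varepsilon_1^{1/p}r^{-2/p}\big\}\Big).
\]
This follows from Theorem~\ref{thm:main} with $\varepsilon=\varepsilon_1$ and $c=1/(8M_p)$. Neither the factor $(1-\varepsilon_2)^{-2}$ nor the first failure term is needed.

\begin{remark}[Deep networks]
If $\sigma$ is $p$-homogeneous and $q=p$, then $s$ and $r$ do not depend on $X$; for ReLU, $s=\pi$. One may then apply Theorem~\ref{thm:main} to each layer of a feedforward network, conditionally on the earlier layers and after deleting zero columns. This gives Corollaries~2.7 and~4.1 of~\cite{DD}.
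\end{remark}

\section{Transformers at initialization: linear growth in depth}\label{sec:transformers}

We next bound the stable rank of the hidden states in a transformer. Write $\|X\|_{\col}$ for the largest Euclidean norm of a column of $X$. The map $\RMSNorm$ rescales each column of $X\in\R^{d\times n}$ to length $\sqrt d$. The letters $c,C$ denote positive numerical constants. The only tail bounds used are the standard estimates~\cite{vershynin}
\begin{equation}\label{eq:gauss}
\PP\big(\big|\|g\|_2^2-d\big|>\delta d\big)\le2e^{-c\delta^2d},
\qquad
\PP\big(|\langle x,g\rangle|>\delta\sqrt d\,\|x\|_2\big)\le2e^{-c\delta^2d},
\end{equation}
valid for $g\sim\cN(0,I_d)$, fixed $x\in\R^d$, and $\delta\in(0,1)$.

\subsection{Gaussian residual streams}

The following lemma places no restriction on how the increments $F_i$ are computed from the past.

\begin{lem}[Stable rank of a residual stream]\label{lem:stream}
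Let $X_j=\sum_{i=0}^jW_iF_i\in\R^{d\times n}$ for $0\le j<N$, where $F_0$ has no zero column. Suppose that $W_i$ has iid $\cN(0,1)$ entries and is independent of $(F_0,\dots,F_i,W_0,\dots,W_{i-1})$. With probability at least $1-4N(n+N)e^{-cd/N^2}$, every $j$ satisfies
\[
\max\big\{\st(X_j),\ \st(\RMSNorm(X_j))\big\}\;\le\;1.01\cdot\frac{n\sum_{i\le j}\|F_i\|_{\col}^2}{\max_{i\le j}\|F_i\|_{\op}^2}.
\]
\end{lem}

\begin{proof}
If $X$ has nonzero columns, then $X=\RMSNorm(X)D$ for a diagonal matrix $D$ with $\|D\|_{\op}=\|X\|_{\col}/\sqrt d$. Since $\|\RMSNorm(X)\|_F^2=nd$, it follows that
\begin{equation}\label{eq:rms}
\max\big\{\st(X),\ \st(\RMSNorm(X))\big\}\le n\|X\|_{\col}^2/\|X\|_{\op}^2.
\end{equation}
Set $\delta:=1/(250N)$. For fixed $x$ and $\tau\ge0$, expand $\|x+\tau g\|_2^2$, apply~\eqref{eq:gauss} with $\delta/2$, and use $2\tau\sqrt d\,\|x\|_2\le\|x\|_2^2+\tau^2d$. With probability at least $1-4e^{-c\delta^2d}$, this gives
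\begin{equation}\label{eq:step}
(1-\delta)\big(\|x\|_2^2+\tau^2d\big)\le\|x+\tau g\|_2^2\le(1+\delta)\big(\|x\|_2^2+\tau^2d\big).
\end{equation}
Let $v_i$ be a unit top right singular vector of $F_i$, and put $X_{-1}:=0$. Fix $j$ and a vector $v\in\{e_1,\dots,e_n,v_0,\dots,v_j\}$. Conditionally on everything preceding $W_j$, we have $X_jv=x+\tau g$ with $x=X_{j-1}v$ and $\tau=\|F_jv\|_2$. Take a union bound over the at most $N(n+N)$ pairs $(j,v)$ and iterate~\eqref{eq:step}. We find that the columns of $X_j$ are nonzero and that
\[
\|X_j\|_{\col}^2\le(1+\delta)^Nd\sum_{i\le j}\|F_i\|_{\col}^2,
\qquad
\|X_j\|_{\op}^2\ge\|X_jv_i\|_2^2\ge(1-\delta)^Nd\,\|F_i\|_{\op}^2\quad(i\le j).
\]
Substitute into~\eqref{eq:rms} and note that $\big(\frac{1+\delta}{1-\delta}\big)^N\le e^{2/249}<1.01$.
\end{proof}

\subsection{Attention and MLP layers}

We now specialize to the architecture of~\cite[Section~5]{DD}.

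\begin{assumption}[Randomly initialized transformer]\label{ass:transformer}
The columns of $F_0$ are the one-hot encodings of $n$ fixed tokens, the most common of which has frequency $p_{\max}$. Set $X^{(0)}=EF_0\in\R^{d\times n}$, where $E$ has iid $\cN(0,1)$ entries, and write $A^{(\ell)}:=\RMSNorm(X^{(\ell)})$. For $0\le\ell<L$, let
\begin{align*}
H^{(\ell)}&=\mathrm{Concat}_h\big(W_V^{(h,\ell)}A^{(\ell)}P^{(h,\ell)}\big)\in\R^{d\times n},
&X^{\mathrm{att},(\ell)}&=X^{(\ell)}+W_O^{(\ell)}H^{(\ell)},\\
A^{(\ell)}_{\mathrm{mlp}}&=\RMSNorm\big(X^{\mathrm{att},(\ell)}\big),
&X^{(\ell+1)}&=X^{\mathrm{att},(\ell)}+W_2^{(\ell)}B^{(\ell)}.
\end{align*}
Here the columns of each attention matrix $P^{(h,\ell)}$ are probability vectors, and $B^{(\ell)}\in\R^{k\times n}$ is the MLP post-activation. The entries of $W_V^{(h,\ell)}$ and $W_O^{(\ell)}$ are iid $\cN(0,1/d)$, and those of $W_2^{(\ell)}$ are iid $\cN(0,1/k)$. Each weight matrix is independent of everything computed before it is applied.
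\end{assumption}

\begin{thm}[Linear growth in depth]\label{thm:transformer}
Suppose that Assumption~\ref{ass:transformer} holds and $d\ge CL^2\log(nL)$. Define
\[
\beta_\ell:=\max\Big\{p_{\max},\ \max_{i<\ell}\frac{\|B^{(i)}\|_{\op}^2}{nk}\Big\},\qquad\text{so that }\beta_0=p_{\max}.
\]
Outside an event of probability $Ce^{-cd/L^2}$, the following is true. If $\|B^{(\ell)}\|_{\col}^2\le m_*k$ for all $\ell$, then
\begin{align*}
\max\big\{\st(X^{(\ell)}),\ \st(A^{(\ell)})\big\}&\le1.01\,\big(1+(1.01+m_*)\ell\big)/\beta_\ell&&(0\le\ell\le L),\\
\st\big(A^{(\ell)}_{\mathrm{mlp}}\big)&\le1.01\,\big(2.01+(1.01+m_*)\ell\big)/\beta_\ell&&(0\le\ell<L).
\end{align*}
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:stream} with $N=2L+1$, $F_{2\ell+1}=H^{(\ell)}/\sqrt d$, and $F_{2\ell+2}=B^{(\ell)}/\sqrt k$. The matrix $F_0F_0^\top$ is diagonal and lists the token counts, so $\|F_0\|_{\op}^2=np_{\max}$, while $\|F_0\|_{\col}=1$.

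The columns of $A^{(\ell)}P^{(h,\ell)}$ are convex combinations of vectors of length $\sqrt d$. Conditionally on these matrices, each column of $H^{(\ell)}$ therefore has $d$ independent centered Gaussian entries of variance at most one. By~\eqref{eq:gauss}, we have $\|F_{2\ell+1}\|_{\col}^2\le1.01$ for all $\ell$, except with probability $2nLe^{-cd}$. The two estimates follow, and the lower bound on $d$ absorbs the polynomial prefactors in the failure probabilities.
\end{proof}

\paragraph{Recovering the original statements.}
Theorem~5.3 of~\cite{DD} assumes that each layer satisfies $\|B^{(\ell)}\|_{\col}^2\le m_*k$ and $\st(B^{(\ell)})\le C_{\mathrm{PROP}}\,\st(A^{(\ell)}_{\mathrm{mlp}})$ with a prescribed probability. Since $\beta_\ell\ge p_{\max}$, Theorem~\ref{thm:transformer} and a union bound give all of its conclusions, with the exponential factor $(3.1(1+m_*))^\ell$ deleted.

Theorem~5.2 of~\cite{DD} takes $B^{(\ell)}=\sigma(W_1^{(\ell)}A^{(\ell)}_{\mathrm{mlp}})$, where $W_1^{(\ell)}$ has iid $\cN(0,1/d)$ entries, $|\sigma(x)|\le|x|$, and $k\ge CL^2\log(nL)$. It assumes that $\st(B^{(\ell)})\le\st_\sigma$ and $\|B^{(\ell)}\|_F^2\ge p_\sigma nk$ with a prescribed probability. On these events, $\beta_\ell\ge p_\sigma/\st_\sigma$ for $\ell\ge1$. By~\eqref{eq:gauss}, we may take $m_*=1.01$ except with probability $Ce^{-ck}$. Thus, for $\ell\ge1$,
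\[
\st\big(A^{(\ell)}\big)\le3.1\,\frac{\st_\sigma}{p_\sigma}\,\ell
\qquad\text{and}\qquad
\st\big(A^{(\ell)}_{\mathrm{mlp}}\big)\le4.1\,\frac{\st_\sigma}{p_\sigma}\,\ell.
\]
These estimates imply the quadratic bounds stated there. The embedding-layer bounds are the case $\ell=0$ of Theorem~\ref{thm:transformer}.

\section{Nuclear rank in spiked random feature models}\label{sec:nuclear}

Finally, we turn to the left side of~\eqref{eq:criterion}. Let $A,\overline A\in\R^{k\times n}$ be student and teacher features, and let $\overline W\in\R^{m\times k}$. Define
\[
\cL(W):=\tfrac1{2n}\|WA-\overline W\,\overline A\|_F^2,
\qquad B:=\tfrac1nAA^\top,
\qquad\overline B:=\tfrac1n\overline AA^\top.
\]
Run gradient descent with stepsize $\eta$ from $W_0=0$, and write $G_t:=\nabla\cL(W_t)=W_tB-\overline W\,\overline B$. Then $G_{t+1}=G_t(I-\eta B)$, and therefore
\[
G_t=-\overline W\,\overline B\,(I-\eta B)^t.
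\]
We denote singular values by $s_1\ge s_2\ge\cdots$, padded with zeros. We use the standard inequality $s_j(Z+Z')\ge s_{j+\rho}(Z)$, valid when $Z'$ has rank at most $\rho$.

\begin{assumption}[Factored spikes]\label{ass:spikes}
We have $B=H+\Gamma$ and $\overline B=RH+\Sigma$ for some matrix $R$. The matrix $H\succeq0$ has rank $\rho$, and its nonzero eigenvalues are at least $\Lambda>0$. Moreover, $0\preceq\Gamma\preceq c_2I$ and $\|\Sigma\|_{\op}\le c_2$.
\end{assumption}

\begin{thm}[Gradient norms after burn-in]\label{thm:nuclear}
Suppose that Assumption~\ref{ass:spikes} holds and $0<\eta\le\min\{1/\|B\|_{\op},\,1/(2c_2)\}$. Let $\overline M:=\overline W\,\overline U$, where the columns of $\overline U$ are orthonormal left singular vectors of $\overline B$ with singular values at least $c_1$. Then every iteration $t\ge(\eta\Lambda)^{-1}\log(\|B\|_{\op}/c_2)$ satisfies
\begin{align*}
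\|G_t\|_F&\le c_2\|\overline W\|_F+2c_2\sqrt\rho\,\|R\|_{\op}\|\overline W\|_{\op},\\
\|G_t\|_*&\ge c_1e^{-2c_2\eta t}\big(\|\overline M\|_*-\rho\|\overline W\|_{\op}\big).
\end{align*}
\end{thm}

\begin{proof}
Since $H\preceq B\preceq H+c_2I$, the top $\rho$ eigenvalues of $B$ are at least $\Lambda$ and the others are at most $c_2$. The matrix $P:=(I-\eta B)^t$ is a contraction, and
\[
\|BP\|_{\op}\le\max\big\{c_2,\ \|B\|_{\op}e^{-\eta\Lambda t}\big\}=c_2.
\]
Thus $HP=BP-\Gamma P$ has operator norm at most $2c_2$ and rank at most $\rho$. The first estimate now follows from $-G_t=\overline W\Sigma P+\overline WR\,(HP)$.

For the second, let $\Pi$ project onto the bottom $k-\rho$ eigenvectors of $B$, and put $\alpha:=e^{-2c_2\eta t}$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, we have $P^2\succeq\alpha^2\Pi$. Also, $I-\Pi$ has rank $\rho$, and $\overline B\,\overline B^\top\succeq c_1^2\,\overline U\,\overline U^\top$. These three facts give, in order,
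\[
s_j(G_t)\ge\alpha\,s_j(\overline W\,\overline B\,\Pi)\ge\alpha\,s_{j+\rho}(\overline W\,\overline B)\ge\alpha c_1\,s_{j+\rho}(\overline M).
\]
Sum over $j\ge1$ and use $s_1(\overline M)\le\|\overline W\|_{\op}$.
\end{proof}

For a random teacher, the two estimates combine into a nuclear rank proportional to the dimension.

\begin{cor}[Gaussian teacher]\label{cor:nuclear}
In the setting of Theorem~\ref{thm:nuclear}, fix $c_1,c_2>0$ and let $m\asymp k\asymp d\to\infty$. Suppose that $\overline B$ has $\Omega(d)$ singular values that are at least $c_1$, that $\rho=o(d)$, and that $\rho\|R\|_{\op}^2=O(d)$. Let $\overline W$ have iid $\cN(0,1/d)$ entries independent of $(A,\overline A)$. Then, with conditional probability tending to one,
\[
\nr(G_t)\gtrsim d\,e^{-4c_2\eta t}\qquad\text{for all }t\ge(\eta\Lambda)^{-1}\log(\|B\|_{\op}/c_2).
\]
\end{cor}

\begin{proof}
Choose $\overline U$ with $\Omega(d)$ columns, so that $\overline M$ has $\Omega(d^2)$ iid $\cN(0,1/d)$ entries. With probability tending to one, $\|\overline M\|_F^2=\Omega(d)$ and $\|\overline W\|_F^2=O(d)$ by~\eqref{eq:gauss}. The standard Gaussian matrix bound~\cite{vershynin} likewise gives $\|\overline W\|_{\op}\le C(\sqrt m+\sqrt k)/\sqrt d=O(1)$. Hence $\|\overline M\|_*\ge\|\overline M\|_F^2/\|\overline M\|_{\op}=\Omega(d)$, and Theorem~\ref{thm:nuclear} applies.
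\end{proof}

\paragraph{Recovering the original statements.}
The teacher--student model of~\cite{DD} has spikes $UQU^\top$ and $V\overline QU^\top$. Here $U$ and $V$ have $\rho=o(d)$ orthonormal columns, and $Q,\overline Q$ are diagonal with entries in $[d^\ell,d^u]$. Assumption~\ref{ass:spikes} therefore holds with
\[
R=V\overline QQ^{-1}U^\top,\qquad\|R\|_{\op}\le d^{u-\ell},\qquad\Lambda=d^\ell.
\]
That model also has $s_{r_0}(\Sigma)\ge c_1$ for some $r_0\asymp d$, whence $s_{r_0-\rho}(\overline B)\ge c_1$.

The stepsize is $\eta=1/(c\|B\|_{\op})$ with a constant $c\ge1$. We take $d^u$ to be the actual order of $\|B\|_{\op}$, so that $\eta\asymp d^{-u}$. This convention is implicit in the proofs of~\cite{DD}, and it is needed: if $\|B\|_{\op}$ were polynomially smaller, the gradient would have decayed before time $d^u$.

On the window $C_1d^{u-\ell}\log d\le t\le C_2d^u$, with $C_1$ large and $C_2$ arbitrary, the burn-in condition holds and $\eta t=O(1)$. Theorem~\ref{thm:nuclear}, applied with the singular vectors numbered $\rho+1$ through $r_0-\rho$, gives~\cite[Theorem~6.11]{DD}, up to the constant in its hypothesis $\|\overline W\|_{\op}\lesssim1$. Corollary~\ref{cor:nuclear} gives~\cite[Corollary~6.12]{DD}, as well as the bound $\nr(G_t)\ge d^{1-\varepsilon}$ up to time $c(\varepsilon)d^u\log d$.

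In the realizable model, $\overline B=B\succeq c_1I$, so we may take $R=I$ and let $\overline U$ consist of the bottom $k-\rho$ eigenvectors of $B$. Since $\|\overline W\|_F\le\|\overline M\|_F+\sqrt\rho\,\|\overline W\|_{\op}$, the same two results give~\cite[Theorem~6.6]{DD}.

\end{document}
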